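# Tight Generalization Bounds for ADAM from the Anisotropy of Its Adaptive Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods (AGMs) often test worse than SGD with momentum (S-Momentum). Tong, Liang and Bi attributed this to the anisotropy of the adaptive learning rate (A-LR) and calibrated the A-LR with a softplus function, obtaining SADAM and SAMSGrad. We prove that anisotropy bounds the generalization gap of every AGM, and we determine what calibration achieves on smooth convex losses. Let $n$ be the sample size, $G$ the gradient bound, and $\tau$ the number of steps times the largest possible learning rate. Up to logarithms, the worst-case gap of ADAM is $G^2\tau\min\{1,G/(\epsilon\sqrt n)\}$. The same holds for SADAM, with its parameter $\beta$ in place of $1/\epsilon$. The upper bound holds although uniform stability fails almost completely. Its proof compresses a whole training run into a few examples and coordinates. In contrast, AMSGrad and SAMSGrad with small batches can have a nearly maximal gap, even though their A-LR has the same range.

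## 1 Introduction

A learner wants to minimize the test loss $F(x)=E_{z\sim\mathcal D}f(x;z)$ over $x\in\mathbb R^d$, but sees only the training loss $F_S(x)=\frac1n\sum_{i=1}^nf(x;z_i)$. Given mini-batch gradients $g_t$, an AGM performs

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-a_t\odot m_t, \tag{1}
$$

where $a_t\in\mathbb R^d$ is a vector of learning rates (LRs). S-Momentum uses $a_t=\alpha\mathbf 1$. ADAM (Kingma and Ba, 2015) multiplies a base rate $\eta$ by the A-LR $1/(\sqrt{v_t}+\epsilon)$, where $v_t$ averages the squared gradients. AMSGrad (Reddi et al., 2018) replaces $v_t$ by its running maximum.

Tong et al. (2019) observed that the A-LR differs across coordinates by many orders of magnitude. They suggested that this anisotropy harms generalization and that $\epsilon$ controls it. Replacing $\sqrt{v_t}+\epsilon$ by a softplus of $\sqrt{v_t}$ improved their test accuracy. Their theorems concern only the training loss, as does much of the later theory of ADAM and of $\epsilon$ (e.g., Zhang et al., 2026; Kim and Fan, 2026).

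For the test loss, Wilson et al. (2017) and Zou et al. (2023) give particular problems on which ADAM overfits. Cohen et al. (2025) and Li et al. (2025) study the sharpness of the regions it prefers. Zhou et al. (2020) obtain guarantees after modifying the algorithm with privacy mechanisms.

General bounds for the unmodified method have relied on uniform convergence or on stability (e.g., Nguyen et al., 2022). Uniform convergence needs $n\gtrsim d$ (Feldman, 2016). Stability works for SGD because a gradient step on a smooth convex loss is nonexpansive (Hardt et al., 2016). An ADAM step lacks this property, and perturbations can grow exponentially, as they do for accelerated gradient descent (Attia and Koren, 2021). We know of no earlier bound for ADAM on general smooth convex losses that is polynomial in the training time and nearly independent of the dimension.

This paper makes the following contributions.

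- We bound the generalization gap of every method of the form (1) by its anisotropy divided by $\sqrt n$, with only logarithmic dependence on $d$. The LRs and the batches may depend on the data in any way.
- We deduce polynomial bounds for ADAM and SADAM. One has no dependence on $d$ at all, and another gives a fast rate when the training loss is small.
- We prove a lower bound that matches in $n$, $\epsilon$, $G$ and $\tau$ simultaneously, up to logarithms. The threshold for overfitting is $\epsilon\approx G/\sqrt n$, or $\beta\approx\sqrt n/G$.
- We show that the running maximum in SAMSGrad destroys this guarantee.

Under the conditions stated in Section 5, the results for convex losses are as follows.

| Method | Worst-case expected gap |
|---|---|
| S-Momentum (baseline) | $O(G^2\tau/n)$ |
| ADAM | $\tilde\Theta\big(G^2\tau\min\{1,G/(\epsilon\sqrt n)\}\big)$ |
| SADAM | $\tilde\Theta\big(G^2\tau\min\{1,\beta G/\sqrt n\}\big)$ |
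| AMSGrad and SAMSGrad, small batches | $\tilde\Theta(G^2\tau)$ |

## 2 Preliminary

**Notation.** Products $\odot$, squares, roots and maxima of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Theta$ hide powers of $\log(ndT)$.

**Generalization Terminology.** The sample $S=(z_1,\dots,z_n)$ is i.i.d., with $n\ge2$. A run takes $T$ steps from a fixed $x_1$, with $m_0=0$, $\beta_1\in[0,1)$ and $g_t=|B_t|^{-1}\sum_{i\in B_t}\nabla f(x_t;z_i)$. We write

$$
\operatorname{gap}(x)=[F(x)-F_S(x)]-[F(x_1)-F_S(x_1)].
$$

The second bracket has mean zero and only removes additive constants from the losses. The confidence parameter $\delta$ lies in $(0,1/2]$.

In an *epoch schedule*, the run consists of whole epochs, each partitioning $[n]$ into batches of size $b$ independently of the data. This covers random reshuffling, cyclic order and full batches.

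**Assumption 1.** For every $z$, the loss $f(\cdot;z)$ satisfies:

1. **$L$-smoothness.** Its gradient is $L$-Lipschitz.
2. **Bounded gradient.** $\|\nabla f(x;z)\|\le G$ for all $x$.
3. **Weak convexity.** $f(\cdot;z)+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.

Convex losses have $\rho=0$, and every $L$-smooth loss satisfies item 3 with $\rho=L$. Our upper bounds compare the run with S-Momentum at a rate $\alpha>0$ such that

$$
\alpha L\le(1-\beta_1)/5. \tag{2}
$$

We call $\tau=\alpha T$ the *training time*.

## 3 A New Analysis of the Generalization Gap

### 3.1 Isotropic LR

The following version of the bound of Hardt et al. (2016) is our baseline.

**Proposition 1 [S-Momentum].** *Under Assumption 1 with $\rho=0$, condition (2) and an epoch schedule, S-Momentum has $|E\operatorname{gap}(x_{T+1})|\le CG^2\tau/n$.*

### 3.2 Anisotropic A-LR

Every method (1) is S-Momentum plus a correction:

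$$
x_{t+1}=x_t-\alpha m_t+c_t,\qquad c_t=(\alpha\mathbf 1-a_t)\odot m_t.
$$

**Definition 1.** The *anisotropy* of a run, relative to $\alpha$, is $\sum_{t\le T}\|c_t\|_1$.

By Cauchy–Schwarz, it is at most $G\sum_t\|a_t-\alpha\mathbf 1\|$. It reflects both how far the LRs deviate from $\alpha$ and how many of them deviate at once.

**Theorem 1 [Any AGM].** *Suppose Assumption 1 and (2) hold, and fix $\mathcal A\ge0$. With probability at least $1-\delta$ over $S$, every run of (1) with anisotropy at most $\mathcal A$, whatever its batches and LRs, satisfies*

$$
|\operatorname{gap}(x_{T+1})|\le Ce^{4\rho\tau}\,G\,(G\tau+\mathcal A)\,\log n\,\sqrt{\frac{\log(ndT/\delta)}{n}}.
$$

The proof fixes one run and replays it with S-Momentum, keeping only $k$ randomly chosen pieces of its gradients and corrections. The replay never recomputes the A-LR, so the instability of the AGM does not affect it. For convex losses it ends within $O((G\tau+\mathcal A)/\sqrt k)$ of the true output.

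The ingredients are Maurey's sampling argument (Pisier, 1981), sample compression (Littlestone and Warmuth, 1986) and chaining (Dudley, 1967). Related approaches include covers for contractive SGD (Park et al., 2022) and lossy compression of the output (Sefidgaran et al., 2022).

## 4 The Calibrated Algorithms

**Definition 2.** An *activation* is a 1-Lipschitz function $\phi$ on $[0,\infty)$ with $\phi(0)=\epsilon>0$ and $\phi(r)\ge\max\{r,\epsilon\}$.

Examples are $r+\epsilon$, $\sqrt{r^2+\epsilon^2}$, $\max\{r,\epsilon\}$, and the softplus $\beta^{-1}\log(1+e^{\beta r})$, for which $\epsilon=(\log 2)/\beta$.

Let $\beta_2\in[0,1)$, $\tilde v_0=0$ and $\tilde v_t=\beta_2\tilde v_{t-1}+(1-\beta_2)g_t^2$. Both algorithms below are (1) with $a_t=\eta/\phi(\sqrt{v_t})$.

- **Algorithm 1 (ADAM, SADAM):** $v_t=\tilde v_t$.
- **Algorithm 2 (AMSGrad, SAMSGrad):** $v_t=\max_{s\le t}\tilde v_s$.

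As in the analysis of Tong et al. (2019), the base rate is constant and there is no bias correction. From now on,

$$
\alpha=\eta/\epsilon,\qquad \tau=\eta T/\epsilon,\qquad \epsilon\le G.
$$

No coordinate ever has an LR above $\alpha$. Hence $\|x_{T+1}-x_1\|\le G\tau$, which gives the trivial bound $|\operatorname{gap}(x_{T+1})|\le2G^2\tau$.

## 5 Generalization Analysis

The coordinates of a moving average of $g_t^2$ sum to at most $G^2$. So only about $G^2/\epsilon^2$ of them can have an LR far from $\alpha$ at the same time.

**Lemma 1 [Bounded Anisotropy].** *Every run of Algorithm 1 has anisotropy at most $G^2\tau/\epsilon$.*

**Theorem 2 [Nonconvex and Convex].** *Under Assumption 1 and (2), with arbitrary batches, Algorithm 1 satisfies with probability at least $1-\delta$*

$$
|\operatorname{gap}(x_{T+1})|\le Ce^{4\rho\tau}\,G^2\tau\,\frac G\epsilon\,\log n\,\sqrt{\frac{\log(ndT/\delta)}n}.
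$$

**Theorem 3 [Convex: Dimension-free and Fast Rates].** *In the same setting with $\rho=0$, each of the following holds with probability at least $1-\delta$.*

*(a) In every dimension,*

$$
|\operatorname{gap}(x_{T+1})|\le CG^2\tau\Big(\frac G\epsilon\log n+L\tau\frac{G^2}{\epsilon^2}\Big)\sqrt{\frac{\log(nT/\delta)}n}.
$$

*(b) If the losses are nonnegative and $f(x_1;z)\le B$ for all $z$, then*

$$
F(x_{T+1})\le CF_S(x_{T+1})+C\Big(B+\frac{LG^4\tau^2}{\epsilon^2}\Big)\frac{\log n\,\log(ndT/\delta)}n.
$$

For the lower bounds, put $\Lambda=(2+\log(nG/\epsilon))^{C_1}$, where $C_1$ is a sufficiently large absolute constant.

**Theorem 4 [Lower Bound].** *Fix an activation, either algorithm, and an epoch schedule with any batch size $b$. Suppose $d\ge3G^2/\epsilon^2$ and*

$$
\min\{G/\epsilon,\ L\tau,\ (1-\beta_1)T,\ (1-\beta_2)T,\ Tb/n\}\ge\Lambda. \tag{3}
$$

*There are nonnegative convex losses satisfying Assumption 1, with a common zero within distance $G\tau$ of $x_1$, and distributions $\mathcal D_1,\mathcal D_2$ such that:*

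*(a) Under $\mathcal D_1$,*

$$
E\operatorname{gap}(x_{T+1})\ge\frac{G^2\tau}\Lambda\min\Big\{1,\frac G{\epsilon\sqrt n}\Big\}.
$$

*(b) Under $\mathcal D_2$,*

$$
EF_S(x_{T+1})\le\frac{G^2\tau}{n^{10}},\qquad EF(x_{T+1})\ge\frac{G^2\tau}\Lambda\min\Big\{1,\frac{G^2}{\epsilon^2n}\Big\},
$$

*whereas S-Momentum with rate $\alpha$ ends with test loss at most $G^2\tau/n^{10}$.*

*(c) For some sample, replacing one example changes the final loss at some test point by at least $G^2\tau/\Lambda$.*

**Corollary 1.** *Under (2) and the hypotheses of Theorem 4, the worst-case expected gap of Algorithm 1 on convex losses is*

$$
\tilde\Theta\Big(G^2\tau\min\Big\{1,\frac G{\epsilon\sqrt n}\Big\}\Big).
$$

**Remark 1.** The quantity $G^2/\epsilon^2$, or $\beta^2G^2$, acts as an effective dimension. In the worst case, softplus calibration and the choice $\epsilon=(\log2)/\beta$ in ADAM are equivalent up to logarithms. Theorem 4(b) shows that Theorem 3(b) is tight up to logarithms and a factor $L\tau$. Theorem 4(c) shows that uniform stability cannot yield Theorem 2.

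**Theorem 5 [AMSGrad and SAMSGrad].** *Consider Algorithm 2 with an epoch schedule. Suppose (3) holds, $d\ge3(n+G^2/\epsilon^2)$, and $\sqrt{1-\beta_2}\,G/(b\epsilon)\ge\Lambda$. Then parts (a) and (b) of Theorem 4 hold with both minima replaced by $1$.*

**Remark 2.** Fix $b$ and $\beta_2$, and let $\beta G$ be a large enough power of $\log n$. In units of $G^2\tau$, SADAM then has gap $\tilde O(n^{-1/2})$, while SAMSGrad can have gap $1/\operatorname{polylog}(n)$. Both A-LRs lie in $[1/(G+\epsilon),1/\epsilon]$. The range of the A-LR therefore does not determine the gap.

## 6 Conclusion

On smooth convex losses, the anisotropy of the A-LR bounds the generalization gap. Calibration limits the anisotropy of ADAM, and the resulting bound is optimal up to logarithms. A running maximum lets anisotropy accumulate, and the guarantee is lost.

These are worst-case results, and the logarithmic factors in the lower bounds are large. Theorems 2 and 3 need the largest possible LR $\eta/\epsilon$ to satisfy (2), which excludes training at the edge of stability. For nonconvex losses, Theorem 2 is informative only while $\rho\tau$ is at most logarithmic in $n$.

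## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
- A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1967.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.
- J. Kim, C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.
- D. Kingma, J. Ba. Adam: a method for stochastic optimization. ICLR, 2015.
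- X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. NeurIPS, 2025.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS, 2024.
- Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.
- H. Nguyen, H. Pham, S. Reddi, B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv preprint, 2022.
- S. Park, U. Şimşekli, M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. NeurIPS, 2022.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1981.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. ALT, 2025.
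- M. Sefidgaran, A. Gohari, G. Richard, U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. COLT, 2022.
- Q. Tong, G. Liang, J. Bi. Calibrating the adaptive learning rate to improve convergence of ADAM. arXiv:1908.00700, 2019.
- A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.
- T. Yang, Q. Lin, Z. Li. Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization. arXiv:1604.03257, 2016.
- Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.
- Y. Zhou, B. Karimi, J. Yu, Z. Xu, P. Li. Towards better generalization of adaptive gradient methods. NeurIPS, 2020.
- D. Zou, Y. Cao, Y. Li, Q. Gu. Understanding the generalization of Adam in learning neural networks with proper regularization. ICLR, 2023.

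# Appendix: Theoretical Analysis Details

## A.1 Prepared Lemmas

Write $h=\epsilon/\phi$, so that $a_t=\alpha h(\sqrt{v_t})$. Definition 2 gives

$$
\frac\epsilon{\epsilon+r}\le h(r)\le\min\Big\{1,\frac\epsilon r\Big\},\qquad |h(r)-h(r')|\le\frac{\epsilon|r-r'|}{\max\{r,\epsilon\}\max\{r',\epsilon\}}. \tag{4}
$$

**Proof of Lemma 1.** By (4), $0\le1-h(r)\le r/\epsilon$. Hence, coordinatewise,

$$
|c_t|\le(\alpha/\epsilon)\sqrt{v_t}\odot|m_t|. \tag{5}
$$

In Algorithm 1, $\|\sqrt{v_t}\|\le G$ and $\|m_t\|\le G$. So $\|c_t\|_1\le\alpha G^2/\epsilon$. ∎

Fix $L$-smooth, $\rho$-weakly convex functions $f_1,\dots,f_T$. The *driven run* with inputs $(\xi_t,\zeta_t)$ starts at $x_1$ with $m_0=0$ and follows

$$
m_t=\beta_1m_{t-1}+(1-\beta_1)(\nabla f_t(x_t)+\xi_t),\qquad x_{t+1}=x_t-\alpha m_t+\zeta_t.
$$

For two driven runs, put $\gamma_t=\nabla f_t(x'_t)-\nabla f_t(x_t)$ and

$$
\mathsf d(x,x')^2=\|x'_{T+1}-x_{T+1}\|^2+\frac\alpha L\sum_{t\le T}\|\gamma_t\|^2.
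$$

The function $\mathsf d$ satisfies the triangle inequality.

**Lemma 2 [Disturbances].** *Assume (2), and let $(\xi_t,\zeta_t)$ now denote the differences between the inputs of two driven runs.*

*(a) If the runs are adapted to a filtration for which $(\xi_t,\zeta_t)$ are martingale differences, then $E\,\mathsf d^2\le Ce^{8\rho\tau}V$, where $V=\sum_tE(\alpha^2\|\xi_t\|^2+\|\zeta_t\|^2)$.*

*(b) If $\rho=0$, then always $\mathsf d\le C\Xi$, where $\Xi=\sum_t(\alpha\|\xi_t\|+\|\zeta_t\|)$.*

**Proof.** We use the auxiliary sequence of Yang et al. (2016). Unrolling the recursion gives $D_t:=x'_t-x_t=Z_t+U_t+X_t$, where

$$
Z_t=\sum_{s<t}(\zeta_s-\alpha\xi_s-\alpha\gamma_s),\qquad U_t=\alpha\sum_{s<t}\beta_1^{t-s}\gamma_s,\qquad X_t=\alpha\sum_{s<t}\beta_1^{t-s}\xi_s.
$$

Cocoercivity of the gradient of $f_t+\frac\rho2\|\cdot\|^2$ says that $(L+\rho)\langle\gamma_t+\rho D_t,D_t\rangle\ge\|\gamma_t+\rho D_t\|^2$. Expanding and using $\|\gamma_t\|\le L\|D_t\|$ gives

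$$
\langle\gamma_t,D_t\rangle\ge\|\gamma_t\|^2/L-2\rho\|D_t\|^2.
$$

Put $Y=U_t+X_t$, so that $Z_t=D_t-Y$. We have $2\langle\gamma_t,Y\rangle\le\|\gamma_t\|^2/(2L)+2L\|Y\|^2$ and $\|D_t\|^2\le2\|Z_t\|^2+2\|Y\|^2$. With $\rho\le L$ and $\alpha\le1/(2L)$, these yield

$$
\|Z_t-\alpha\gamma_t\|^2\le(1+8\alpha\rho)\|Z_t\|^2-\frac\alpha L\|\gamma_t\|^2+20\alpha L(\|U_t\|^2+\|X_t\|^2).
$$

Young's convolution inequality and (2) give $\sum_{t\le u}\|U_t\|^2\le(25L^2)^{-1}\sum_{t\le u}\|\gamma_t\|^2$. Therefore $\mathcal E_{u+1}:=\|Z_{u+1}\|^2+\frac\alpha{5L}\sum_{t\le u}\|\gamma_t\|^2$ satisfies

$$
\mathcal E_{u+1}\le\sum_{t\le u}\Big[8\alpha\rho\|Z_t\|^2+20\alpha L\|X_t\|^2+\big(\|Z_{t+1}\|^2-\|Z_t-\alpha\gamma_t\|^2\big)\Big]. \tag{6}
$$

Cauchy–Schwarz and (2) also give $\|U_{T+1}\|^2\le\mathcal E_{T+1}$. Hence $\mathsf d^2\le11\mathcal E_{T+1}+3\|X_{T+1}\|^2$.

For (a), the last term in (6) has mean $E\|\zeta_t-\alpha\xi_t\|^2$. Orthogonality gives $E\|X_t\|^2\le V$ and $\sum_tE\|X_t\|^2\le V/(1-\beta_1)$. So $E\mathcal E_{u+1}\le6V+8\alpha\rho\sum_{t\le u}E\mathcal E_t$, and Gronwall's inequality finishes the proof.

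For (b), the last term in (6) is at most $2\|Z_{t+1}\|\|\zeta_t-\alpha\xi_t\|$. Also $\|X_t\|\le\Xi$ and $\sum_t\|X_t\|\le\Xi/(1-\beta_1)$. Thus $\mathcal E=\max_t\mathcal E_t$ satisfies $\mathcal E\le4\Xi^2+2\Xi\sqrt{\mathcal E}$, so $\mathcal E\le16\Xi^2$. ∎

A *$(k,Q)$-code*, with $Q\ge2$, is a set of at most $Q^k$ messages fixed before $S$ is drawn. Each message names at most $k$ indices in $[n]$. It decodes to a point of $\mathbb R^d$ that depends on $S$ only through the named examples.

**Lemma 3 [Compression].** *Suppose Assumption 1 and (2) hold, and fix $W\ge G\tau+\mathcal A$. For each $k\ge1$ there is a $(k,Q)$-code with $Q=1+T(n+2d)$ and the following property. For every $S$ and every run with anisotropy at most $\mathcal A$, some message decodes to a point within $Ce^{4\rho\tau}W/\sqrt k$ of $x_{T+1}$.*

**Proof.** A message is a list of $k$ symbols. Each symbol is blank, an example symbol $(t,i)$, or a coordinate symbol $(t,j,\pm)$. Put $w=3W/k$. The decoder runs S-Momentum from $x_1$ with the gradients and added corrections

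$$
\hat g_t=\frac w{\alpha G}\sum_{(t,i)}\nabla f(\hat x_t;z_i),\qquad \hat c_t=w\sum_{(t,j,\pm)}\pm\mathbf e_j,
$$

where the sums run over the listed symbols with time $t$, with multiplicity. It returns $\hat x_{T+1}$.

Fix $S$ and a run, and let $f_t$ be its batch losses. The run is the driven run with inputs $(0,c_t)$. Draw a random list with independent Poisson multiplicities:

- $(t,i)$ has mean $\alpha G/(w|B_t|)$ for $i\in B_t$;
- $(t,j,\operatorname{sign}c_{t,j})$ has mean $|c_{t,j}|/w$.

The expected length of the list is at most $W/w=k/3$.

The errors $\xi_t=\hat g_t-\nabla f_t(\hat x_t)$ and $\zeta_t=\hat c_t-c_t$ are martingale differences, with $\alpha^2E\|\xi_t\|^2\le w\alpha G$ and $E\|\zeta_t\|^2=w\|c_t\|_1$. Thus $V\le wW=3W^2/k$ in Lemma 2(a).

By Markov's inequality, each of the events "the list has length at most $k$" and "$\mathsf d^2\le Ce^{8\rho\tau}W^2/k$" has probability at least $2/3$. Some list satisfies both. ∎

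**Lemma 4 [Chaining].** *Let $J=\lceil\log_4n\rceil$, and let $l_0\ge1$ be an integer. Let $\mathcal X(S)$ be a set of points within $R_0$ of $x_1$. Suppose that for each $l_0\le l\le J$, some $(4^l,Q)$-code approximates every point of $\mathcal X(S)$ within $R2^{-l}$, for every $S$. Then, with probability at least $1-\delta$, every $x\in\mathcal X(S)$ satisfies*

$$
|\operatorname{gap}(x)|\le CG(R\log n+2^{l_0}R_0)\sqrt{\log(Q/\delta)/n}.
$$

**Proof.** If $l_0>J$, the bound $|\operatorname{gap}(x)|\le2GR_0$ suffices. Otherwise, give level $l_0-1$ a single message that decodes to $x_1$.

Fix messages at levels $l$ and $l-1$. Together they name a set $I$ with $|I|\le2\cdot4^l$. Conditionally on these examples, the decoded points $y,y'$ are fixed and the other examples are i.i.d. Since $|f(y;z)-f(y';z)|\le G\|y-y'\|$, Hoeffding's inequality gives, with probability at least $1-2e^{-u}$,

$$
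|\operatorname{gap}(y)-\operatorname{gap}(y')|\le G\|y-y'\|\big(2|I|/n+\sqrt{2u/n}\big).
$$

Take $u=4^{l+1}\log(Q/\delta)$ and use $|I|/n\le\sqrt{|I|/n}$. A union bound shows that, with probability at least $1-\delta$, all pairs at all levels satisfy

$$
|\operatorname{gap}(y)-\operatorname{gap}(y')|\le CG\|y-y'\|\,2^l\sqrt{\log(Q/\delta)/n}.
$$

Join $x_1$ to $x$ through its approximations. The first link has length at most $R_0+R2^{-l_0}$, and each later link $l$ has length at most $3R2^{-l}$. The final approximation error changes the gap by at most $2GR2^{-J}\le2GR/\sqrt n$. Summing proves the lemma. ∎

## A.2 Upper Bounds

**Proof of Proposition 1.** Replacing one example changes the batch gradient at any point by at most $2G/b$, in each of $Tb/n$ steps. Lemma 2(b) applies with $\Xi\le2G\tau/n$. So the final loss at every test point changes by at most $CG^2\tau/n$. Exchanging a training example with an independent test example shows that the expected gap obeys the same bound (Bousquet and Elisseeff, 2002). ∎

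**Proof of Theorems 1 and 2.** Apply Lemmas 3 and 4 with $W=G\tau+\mathcal A$, $R=Ce^{4\rho\tau}W$, $R_0=W$ and $l_0=1$. This gives Theorem 1. Theorem 2 follows from Lemma 1 and $\epsilon\le G$. ∎

**Proof of Theorem 3(a).** We modify Lemma 3 so that coordinates are named through examples. Put

$$
W=2G^2\tau/\epsilon,\qquad r=W/\sqrt k,\qquad \vartheta=G/(3\sqrt k).
$$

Call coordinate $j$ *visible at time $t$* if $|\partial_jf(\hat x_s;z_i)|>\vartheta$ for some $s\le t$ and $i\in[n]$. Each pair $(s,i)$ makes at most $9k$ coordinates visible. So a visible coordinate is specified by $(s,i)$ and its position among these, at the cost of naming example $i$. The new alphabet has size $Q\le1+Tn+18kT^2n$. For $k\le4n$ we have $\log Q\le C\log(nT)$.

Let $o_t$ be the restriction of $c_t$ to the coordinates invisible at time $t$. Generate the random list in time order. While $\sum_{s\le t}\|o_s\|\le r$, sample $c_t-o_t$ in place of $c_t$. If this sum ever exceeds $r$, declare failure and sample all of $c_t$ from then on, so that $\hat x$ remains defined.

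The input errors now consist of martingale differences with $V\le3r^2$ and omitted terms of total norm at most $r$. Insert the intermediate driven run that has only the martingale errors. Lemma 2(a), Lemma 2(b) and the triangle inequality give $E\,\mathsf d(x,\hat x)^2\le Cr^2$. As before, some list has length at most $k$ and $\mathsf d^2\le Cr^2$.

It remains to exclude failure for this list. For $i=1,2$, define the vectors

$$
P_t^{(i)}=\Big(\sum_{s\le t}(1-\beta_i)\beta_i^{t-s}\gamma_s^2\Big)^{1/2}.
$$

On a coordinate invisible at time $t$, we have $|g_s|\le\vartheta+|\gamma_s|$ for all $s\le t$. Hence $|m_t|\le\vartheta+P^{(1)}_t$ and $\sqrt{v_t}\le\vartheta+P^{(2)}_t$ there. By (5),

$$
|o_t|\le\frac\alpha\epsilon\big(\vartheta|m_t|+\vartheta P^{(2)}_t+P^{(1)}_t\odot P^{(2)}_t\big).
$$

Since $\|P_t^{(2)}\|\le2G$ and $\sum_t\|P_t^{(i)}\|^2\le\sum_t\|\gamma_t\|^2$,

$$
\sum_t\|o_t\|\le\frac{3\vartheta G\tau}\epsilon+\frac L\epsilon\mathsf d^2\le\frac r2+\frac{CLr^2}\epsilon.
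$$

This is at most $r$ once $\sqrt k\ge C'L\tau G^2/\epsilon^2$, for a large enough constant $C'$. Apply Lemma 4 with $R=CW$, $R_0=G\tau$, and the least $l_0\ge1$ for which $k=4^{l_0}$ meets this condition. ∎

**Proof of Theorem 3(b).** A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$, so $\sqrt f$ is $\sqrt L$-Lipschitz. Put $\psi(z)=\sqrt{f(x_{T+1};z)}$ and $r_l=2^{-l}(\sqrt B+C\sqrt L\,G^2\tau/\epsilon)$. Then $\psi\le r_0$. By Lemma 3, some message of length $4^l$ decodes to a point $y$ with $|\sqrt{f(y;z)}-\psi(z)|\le r_l$ for all $z$.

Let $\mathcal D_S$ be the empirical distribution. For a fixed message, let $A=\{z:\sqrt{f(y;z)}>2r_l\}$. The multiplicative Chernoff bound, applied to the unnamed examples, gives $\mathcal D(A)\le2\mathcal D_S(A)+(8u+4^l)/n$ with probability at least $1-e^{-u}$. A union bound yields, for all $1\le l\le J$,

$$
\mathcal D(\psi>3r_l)\le2\mathcal D_S(\psi>r_l)+C4^l\log(Q/\delta)/n.
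$$

Now use the pointwise inequalities

$$
\psi^2\le9r_J^2+36\sum_{l=1}^Jr_l^2\mathbb 1[\psi>3r_l],\qquad \sum_{l=1}^Jr_l^2\mathbb 1[\psi>r_l]\le\tfrac43\psi^2.
$$

They give $F(x_{T+1})\le96F_S(x_{T+1})+Cr_0^2J\log(Q/\delta)/n$. ∎

## A.3 Lower Bound for Calibrated AGMs

The idea is that a large constant gradient on a coordinate makes its update insensitive to any small additional gradient. A convex coupling can then copy twice a signal into fresh coordinates while barely changing the original. After logarithmically many doublings, a faint record of the sample is large enough to affect the loss.

The final penalty adapts Feldman (2016). Steering the iterates to a sample-dependent bad point, through a record of the sample, follows the nonsmooth constructions of Amir et al. (2021), Livni (2024) and Schliserman et al. (2025).

**Proof of Theorem 4.**

**Step 0: parameters.** Translate $x_1$ to $0$. Measure $x$ in units of $G\tau$, gradients in units of $G$, and losses in units of $G^2\tau$. Then $G=\tau=1$ and $\alpha=1/T$, while $\epsilon$ and $L$ become $\epsilon/G$ and $L\tau$.

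For a large absolute constant $C_0$, set

$$
N=\lceil C_0(2+\log(n/\epsilon))\rceil,\quad P=4N+2,\quad \Delta=\frac1{100P},\quad \mu=\frac{\Delta^2}{12},\quad \lambda=N^2,
$$

$$
\kappa=N^4\epsilon,\quad M=\Big\lfloor\frac{\mu^2}{8\kappa^2}\Big\rfloor,\quad K=\min\Big\{n,\Big\lfloor\frac M{12}\Big\rfloor\Big\},\quad R=N^{-9},\quad \varsigma=2^{-N/20}.
$$

Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $C_0$. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $Nn/\epsilon$. Choose $C_0$ so that $\varsigma^{1/4}\mathrm{poly}\le1$ in every occurrence below. Then choose $C_1$ so that $\Lambda\ge N^{50}$. In particular, $M=\Theta(N^{-12}\epsilon^{-2})$ and $K\ge1$.

Choose codewords $u_\sigma\in\{\pm M^{-1/2}\}^M$, indexed by $\sigma\in\{\pm1\}^K$, with $\langle u_\sigma,u_{\sigma'}\rangle\le1/2$ for $\sigma\ne\sigma'$. They exist because a random choice fails with probability at most $4^Ke^{-M/8}<1$.

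The variable $x$ has three kinds of blocks:

- a *clock* of $d_0=\lceil\epsilon^{-2}\rceil$ coordinates, whose sum divided by $\sqrt{d_0}$ is denoted $\theta$;
- a *tally* $\nu\in\mathbb R^K$;
- *registers* $(p^k,q^k)\in\mathbb R^M\times\mathbb R^M$ for $0\le k\le N$, with *signals* $y^k=p^k-q^k$.

This uses at most $3/\epsilon^2$ coordinates.

An example is $z=(j,s)\in[K]\times\{-1,0,1\}$. Under both distributions, $j$ is uniform and independent of $s$. Under $\mathcal D_1$, $s$ is a uniform sign. Under $\mathcal D_2$, $s=1$ with probability $K/(2n)$, and $s=0$ otherwise.

We use three facts about a single coordinate of either algorithm. First, $v_t$ depends only on the absolute values of the gradients. Second, $|m_t|$ and $\sqrt{v_t}$ are at most the largest absolute gradient so far. Third, $m_t$ and $\sqrt{v_t}$ are 1-Lipschitz in the gradient history, in the supremum norm.

**Step 1: one convex loss that runs several in sequence.** For $r\ge0$, let $H_a(r)$ equal $r^2/2$ if $r\le a$, and $ar-a^2/2$ otherwise. We will define *pieces* $\varphi_0,\dots,\varphi_P$, each convex, $\mu$-Lipschitz, $O(\lambda)$-smooth and zero at $x=0$, with $\varphi_P\ge0$. Put

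$$
\ell_l(\theta)=\Delta\sum_{i=l+1}^P(i\Delta-\theta),\qquad D(\theta)=\lambda H_{1/(4\lambda)}\big((\tfrac1{50}-\theta)_+\big).
$$

Using the smoothed maximum of Nesterov (2005), define

$$
f(x;z)=D(\theta)+\max_\pi\Big\{\sum_{l=0}^P\pi_l\big(\varphi_l(x;z)+\ell_l(\theta)\big)+\frac\mu2(1-\|\pi\|^2)\Big\},
$$

where $\pi$ ranges over probability vectors.

The maximizer $\pi$ is the Euclidean projection of $(\varphi_l+\ell_l)_l/\mu$ onto the simplex, and $\nabla f=\nabla D+\sum_l\pi_l\nabla(\varphi_l+\ell_l)$. So $f$ is convex, $1/2$-Lipschitz and $O(P/\mu+\lambda)=O(N^3)$-smooth. It is nonnegative because $\ell_P=0$ and $\varphi_P\ge0$. Assumption 1 holds, and all iterates lie in the ball of radius $1/2$, where $|\varphi_l|\le\mu$.

An index whose value $\varphi_l+\ell_l$ lies at least $\mu$ below that of another gets weight zero. We have $\ell_l-\ell_{l+1}=\Delta((l+1)\Delta-\theta)$ and $\Delta^2/4=3\mu$. Consequently, for every example:

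- piece $l$ has positive weight only if $l-\frac14<\theta/\Delta<l+\frac54$;
- piece $l$ has weight one if $l+\frac14\le\theta/\Delta\le l+\frac34$.

The lower limits are dropped for $l=0$, and the upper limits for $l=P$.

All clock coordinates receive the same gradient, of size at most $\epsilon$, so their $h$ lies in $[1/2,1]$. The derivative of $f$ in $\theta$ lies in $[-\frac12,\frac45D'(\theta)]$, because $\varphi_0$ will be the only piece that depends on the clock. Hence $\theta_t$ is nondecreasing and $|D'(\theta_t)|$ is nonincreasing. After the first $1/(1-\beta_1)\le T/\Lambda$ steps,

$$
\frac\alpha5|D'(\theta_t)|\le\theta_{t+1}-\theta_t\le\frac\alpha2,\qquad |D'(\theta)|=\min\big\{\tfrac14,\lambda(\tfrac1{50}-\theta)_+\big\}.
$$

So the clock reaches $\frac1{50}-\frac1{4\lambda}\ge(P+1)\Delta$ by step $T/2$. At the end, piece $P$ has weight one and

$$
D(\theta_{T+1})\le e^{-N^2/5}\le n^{-10}/2. \tag{7}
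$$

Crossing any subinterval of $[0,(P+1)\Delta]$ of length $\Delta/16$ takes $\Theta(T/N)$ steps. By (3), such a stretch contains many whole epochs, and both moving averages discount their past by at least a factor $e^{N^2}$ during it.

**Step 2: recording the sample.** Let $\psi_1:\mathbb R\to[0,1]$ be a smooth bump supported in $[\Delta/16,\Delta/4]$ and equal to one on $[\Delta/8,3\Delta/16]$. Put $\psi_2(\theta)=\psi_1(\theta-3\Delta/8)$.

Let $\theta^0_t$ be the deterministic path of the clock under the constant derivative $-\frac14-P\Delta$. Define

$$
w_i=\frac\alpha b\sum_{t:\,i\in B_t}\psi_1(\theta^0_t),\qquad A_j=\sum_{i:\,j_i=j}w_is_i.
$$

Counting epochs gives $\underline w\le w_i\le C\underline w$ with $\underline w=c\Delta/n$, for every realization of the schedule.

For a threshold $\omega\in[\underline w/4,\underline w/2]$, set $\sigma_j=1$ if $A_j>\omega$ and $\sigma_j=-1$ otherwise. Call the sample *good* if $|A_j-\omega|\ge\sqrt\varsigma$ for all $j$. By averaging over $\omega$, we can fix a value for which a $\mathcal D_1$-sample is bad with probability at most $8K\sqrt\varsigma/\underline w\le\sqrt\varsigma\,\mathrm{poly}$. A $\mathcal D_2$-sample is always good, since each $A_j$ is either $0$ or at least $\underline w$.

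Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,0]$ and one on $[1/2,\infty)$. Define

$$
\Phi(\nu)=\sum_{\sigma'}u_{\sigma'}\prod_{j=1}^K\chi\big(\sigma'_j(\nu_j-\omega)/\sqrt\varsigma\big).
$$

At each point, all but at most one summand vanish with all their derivatives. So the first two derivatives of $\Phi$ are at most $\mathrm{poly}/\varsigma$. Put

$$
\varphi_0(x;z)=-\chi(2-\|x\|^2)\big[\varsigma\,\psi_1(\theta)\,s\,\nu_j+\varsigma'\psi_2(\theta)\langle y^0,\Phi(\nu/\varsigma)\rangle\big]+\varsigma''H_2(\|x\|),\qquad \varphi_1=0.
$$

Here $\varsigma'$ is defined by $2\varsigma'\alpha\sum_t\psi_2(\theta_t^0)=2^{-N}R$, so $\varsigma'\le\varsigma^{20}\mathrm{poly}$.

The first term of $\varphi_0$ is supported in $\|x\|\le\sqrt2$, and its gradient and Hessian are at most $\varsigma\,\mathrm{poly}$. Take $\varsigma''\le\varsigma\,\mathrm{poly}$ to be a bound on this Hessian. Then $\varphi_0$ is convex and has the properties required in Step 1.

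While $\theta_t\le3\Delta/4$, the clock's gradient differs from that of the reference path by at most $\varsigma\,\mathrm{poly}$. By (4), $|\theta_t-\theta_t^0|\le\varsigma\,\mathrm{poly}$.

On the tally, the gradients, $\|\nu_t\|$ and $1-h$ are all at most $\varsigma\,\mathrm{poly}$. The batch gradient of the tally is therefore

$$
-\frac\varsigma b\,\psi_1(\theta^0_t)\sum_{i\in B_t}s_i\mathbf e_{j_i}+O(\varsigma^2\mathrm{poly}).
$$

Between the supports of $\psi_1$ and $\psi_2$, the momentum delivers all but a fraction $e^{-N^2}$ of these main terms. Hence $\nu_t/\varsigma=A+O(\varsigma\,\mathrm{poly})$ whenever $\psi_2(\theta_t)\ne0$. For a good sample, $\Phi(\nu_t/\varsigma)=u_\sigma$ at all those times.

Until piece 2 begins, the gradient on $p^0$ is $-\varsigma'\psi_2(\theta_t)u_\sigma+O(\varsigma'')p^0$, and the gradient on $q^0=-p^0$ is its negative. The same summation shows that, when piece 2 begins, coordinatewise,

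$$
y^0=2^{-N}R\,u_\sigma\,(1+O(\varsigma\,\mathrm{poly})). \tag{8}
$$

All other registers are still zero.

**Step 3: doubling.** For $0\le k<N$, each of the four pieces $4k+2,\dots,4k+5$ contains the *carrier*

$$
\kappa\sum_{i=1}^M(p^k_i+q^k_i).
$$

Piece $4k+4$ also contains the *coupling* $\lambda H_{2R}(\|y^{k+1}-2y^k\|)$. The carrier and the coupling are each $\mu/2$-Lipschitz.

We prove by induction on $k$ that, for a good sample, stage $k$ multiplies each coordinate of the signal by $2(1+O(N^{-2}))$, uniformly in $k$.

Consider the window $4k+\frac{15}4\le\theta/\Delta\le4k+\frac{23}4$. It contains every step at which the coupling is active. The carrier has full weight throughout the window and for more than a clock length $\Delta$ before it.

Fix $i\in[M]$, and let $a=|y^k_i|$ at the start of the window. By induction, $a=(1+O(1/N))2^{k-N}R/\sqrt M$, so $3\lambda a\le\epsilon$. Put $r_t=y^{k+1}_{t,i}-2y^k_{t,i}$, so that initially $|r_t|=2a$.

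Suppose that $|r|\le3a$ has held so far in the window, in every coordinate. Then the coupling is in its quadratic zone. Let $\pi_t\in[0,1]$ be its weight averaged over the batch, and put $e_t=\lambda\pi_tr_t$. A bar denotes the moving average with parameter $\beta_1$.

The target pair $(p_i^{k+1},q_i^{k+1})$ has gradients $\pm e_t$, with $|e_t|\le\epsilon$. Thus

$$
y^{k+1}_{t+1,i}-y^{k+1}_{t,i}=-2\alpha h_t\bar e_t,\qquad h_t\in[1/2,1]. \tag{9}
$$

The source pair $(p_i^k,q_i^k)$ has gradients $\kappa\mp2e_t$. Its two entire gradient histories differ by $O(\lambda a)$. For the period when the register was written, this follows from the preceding stage, or from Step 2 if $k=0$. Both coordinates have $\sqrt{v_t}\ge\kappa/2$ and $|m_t|\le2\kappa$. By (4),

$$
|y^k_{t+1,i}-y^k_{t,i}|\le\alpha\Big(\frac{2\epsilon}\kappa+2\kappa\,\frac{4\epsilon}{\kappa^2}\Big)O(\lambda a)=O(\alpha aN^{-2}). \tag{10}
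$$

By (9) and (10), $r_t$ moves by $O(\alpha\lambda a)$ per step. Hence $\bar e_t=\lambda\bar\pi_tr_t+O(\alpha\lambda^2a/(1-\beta_1))$. Using (3),

$$
r_{t+1}=(1-2\alpha\lambda h_t\bar\pi_t)\,r_t+O(\alpha aN^{-2}).
$$

The multiplier lies in $[0,1]$, and $\alpha T=1$. So $|r_{t+1}|\le2a+O(aN^{-2})\le3a$, which justifies the supposition throughout the window.

Over the window, $\alpha\sum_t\bar\pi_t\ge c\Delta$. At its end, therefore, $|r|\le2ae^{-cN}+O(aN^{-2})=O(aN^{-2})$. By (10), the source has moved by $O(aN^{-2})$. So the target equals $2(1+O(N^{-2}))$ times the original source.

Until the next window, the two gradients of the target pair are at every step either opposite or equal. Its two coordinates therefore share one LR. After the present window the gradients are equal, so the signal changes only through leftover momentum, by $O(\lambda ae^{-N^2})$. The same holds for $y^0$ after (8). This completes the induction.

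Consequently, when piece $P$ begins,

$$
\|y^N-Ru_\sigma\|=O(R/N). \tag{11}
$$

**Step 4: the penalty.** For $z=(j,s)$, define

$$
\mathcal C_z=\{y:\ \langle u_{\sigma'},y\rangle\le3R/4\ \text{ for all }\sigma'\text{ with }s\sigma'_j=-1\},\qquad \varphi_P=\frac1NH_R\big(\operatorname{dist}(y^N,\mathcal C_z)\big).
$$

The function $H_R(\operatorname{dist})$ is the Moreau envelope of $R\operatorname{dist}$, so it is convex, $R$-Lipschitz and 1-smooth. All the losses vanish at the point with equal clock coordinates, $\theta=1/50$, and all other coordinates zero.

The penalty moves $y^N$ by at most $2R/N$ over the whole run, so (11) still holds at the end. There, $y^N$ satisfies the constraint of every $\sigma'\ne\sigma$. So does its projection onto the halfspace $\langle u_\sigma,y\rangle\le3R/4$. Hence, for a good sample and every $z$,

$$
f(x_{T+1};z)=D(\theta_{T+1})+\Gamma\,\mathbb 1[s\sigma_j=-1],\qquad \Gamma=\frac{R^2}{32N}\big(1+O(1/N)\big), \tag{12}
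$$

where $\Gamma$ does not depend on $z$.

**Step 5: conclusions.**

*(a)* The value $f(0;z)$ does not depend on $z$. By (12), a good $\mathcal D_1$-sample has gap $\Gamma Y/2$, where $Y=\frac1n\sum_is_i\sigma_{j_i}$.

Let $n_j$ be the number of examples with index $j$. Condition on the indices and the schedule. Symmetry of $A_j$ and Khintchine's inequality with constant $1/\sqrt3$ give

$$
E[A_j\sigma_j]=E\big[|A_j|\,\mathbb 1[|A_j|>\omega]\big]\ge\big(\tfrac1{\sqrt3}-\tfrac12\big)\underline w\sqrt{n_j}.
$$

Each $E[s_i\sigma_{j_i}]$ is nonnegative, because $\sigma_{j_i}$ is nondecreasing in $s_i$. Also $\sum_iw_is_i\sigma_{j_i}=\sum_jA_j\sigma_j$ and $w_i\le C\underline w$. Thus, unconditionally, $EY\ge\frac cn\sum_jE\sqrt{n_j}$.

Since $K\le n$, Hölder's inequality gives $E\sqrt{n_j}\ge(En_j)^{3/2}/(En_j^2)^{1/2}\ge\sqrt{n/(2K)}$. Hence

$$
EY\ge c\sqrt{K/n},\qquad E|Y|\le\frac1n\sum_jE\Big|\sum_{i:\,j_i=j}s_i\Big|\le\sqrt{K/n}.
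$$

Bad samples contribute at most $\sqrt\varsigma\,\mathrm{poly}$. The expected gap is therefore at least

$$
cN^{-19}\sqrt{K/n}\ge cN^{-25}\min\{1,1/(\epsilon\sqrt n)\}.
$$

*(b)* Under $\mathcal D_2$, $\sigma_j=1$ exactly when $(j,1)$ occurs in $S$. No training example is penalized, so (7) bounds the training loss. Each $(j,1)$ is absent with probability $(1-\frac1{2n})^n\ge\frac12$. By (12),

$$
EF(x_{T+1})\ge cN^{-19}K/n\ge cN^{-31}\min\{1,1/(\epsilon^2n)\}.
$$

For S-Momentum, the clock analysis of Step 1 holds with $h\equiv1$. If $\varsigma'$ is replaced by zero, all its signals stay zero. This replacement changes gradients by at most $\varsigma^{17}\mathrm{poly}$ everywhere. By (3), condition (2) holds for the actual smoothness constant $O(N^3)$.

Lemma 2(b) then gives $\|y^N\|<R/2$ at the end of the true S-Momentum run. No example is penalized, so (7) bounds its test loss.

*(c)* Take a sample with all $s_i=0$, and replace one example by $(1,1)$. Both samples are good. By (7) and (12), the final loss at $(1,1)$ changes by at least $cN^{-19}$. ∎

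**Proof of Corollary 1.** Combine Theorem 2 with $\delta=1/n$, the trivial bound of Section 4, and Theorem 4(a). Note that $\log(G/\epsilon)\le\log d$. ∎

## A.4 Lower Bound for SAMSGrad

**Proof of Theorem 5.** We keep the notation of Section A.3. If $\lfloor n/N\rfloor<M$, then $\epsilon^2n\le1$, and Theorem 4 already gives the claim.

Otherwise, enlarge $M$ to $\lfloor n/N\rfloor$, so that $K=\lfloor M/12\rfloor=\Theta(n/N)$. The construction now uses at most $3(n+\epsilon^{-2})$ coordinates. Add to each example an independent uniform index $j'\in[M]$. Except with probability $Me^{-N}\le\min\{\varsigma,n^{-10}/2\}$, every value of $j'$ occurs in $S$. We add this requirement to the definition of a good sample.

Delete all carriers, and let piece $4k+2$ be

$$
\frac\mu2\,(p^k_{j'}+q^k_{j'}).
$$

This piece has weight one during a whole epoch. For a good sample, every coordinate of register $k$ receives a batch gradient of at least $\mu/(2b)$ in that epoch. Because of the running maximum, from then on

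$$
\sqrt{v_t}\ge\sqrt{1-\beta_2}\,\frac\mu{2b}\ge\kappa
$$

on the entire register.

Piece $4k+2$ is never active together with a coupling or with piece 0. So the two gradients of each register pair are always equal or opposite, and the pair shares one LR. During the doubling window, the source pair has $h\le\epsilon/\kappa$, and its two momenta differ by $O(\lambda a)$. This proves (10).

Enlarging $M$ preserves $3\lambda a\le\epsilon$, and the rest of Steps 1–5 is unchanged. Bad samples add at most $n^{-10}/2$ to the expected training loss under $\mathcal D_2$, since the final loss is at most one. As $K/n=\Theta(1/N)$, the lower bounds in (a) and (b) are both at least $cN^{-20}\ge1/\Lambda$. ∎
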